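# A Square-Root Law for Elastic Caching under a Total Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elastic caching network leases storage at arbitrarily varying prices and has one budget for the whole horizon. Its natural benchmark is the best static configuration that this budget can pay for. Sublinear regret against that benchmark is impossible, so the optimistic policy of Mhaisen, Iosifidis and Leith competes only with configurations that are within budget in every slot. We determine how much of the original benchmark can be guaranteed. When the budget is a fraction $\rho$ of the largest possible bill, our policy never overspends and earns the fraction $\sqrt{\rho/(2-\rho)}$, up to an additive term that vanishes for perfect predictions. This constant is optimal, and it improves on the fraction $\rho$ given by the general theory of learning with budgets. We also characterize all pairs of guarantees that can hold simultaneously against the two benchmarks. Over all networks the frontier is an arc of an ellipse, and sublinear regret against the per-slot benchmark forces the other fraction down to $\rho$. Finally, we give a finite-horizon guarantee that interpolates between the square-root law and the known logarithmic dependence on the horizon.

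## I. Introduction

**Motivation.** A content provider that rents cache space must decide which files to store and when to spend its money. Mhaisen, Iosifidis and Leith [1], [2] modeled this as online learning on a bipartite network. Storage prices are announced slot by slot, and a recommender supplies untrusted predictions of the requests. They first pose a benchmark problem $\mathbb P_2$: find the best static configuration whose *total* rent is within budget. Citing the impossibility result of Mannor, Tsitsiklis and Yu [3], they then measure regret against configurations that respect the budget *in every slot*. This restriction can be severe. A single expensive slot may shrink the benchmark's cache for the entire horizon.

Later work has sharpened the bounds against per-slot benchmarks, without predictions [4] and with them [5]. Other results admit benchmarks that balance their spending over windows [6] or stay close to a pacing schedule [7], [8]. None of these gives sublinear regret against $\mathbb P_2$ under arbitrary prices.

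A second line of work keeps the total budget and settles for a fraction of the benchmark. For adversarial bandits with knapsacks, the worst-case fraction is $\Theta(1/\log T)$ over $T$ slots [9], [10]. Alternatively, one can overspend by a logarithmic factor [11]. When the budget is a fraction $\rho$ of the largest possible bill, Castiglioni, Celli and Kroer [12] guarantee the fraction $\rho$, which is also the limit against the offline optimum in repeated auctions [13]. Better constants are known under approximate stationarity [14]. To our knowledge, $\rho$ is the best horizon-independent guarantee available for elastic caching with arbitrary inputs.

We therefore ask: *how much of $\mathbb P_2$ can an online caching policy secure, and how much of the per-slot benchmark must it give up in return?*

**Contributions.** Both answers depend on one function of the capacities and the budget, which we call the *exposure*. It is the largest bill that can be run up by always leasing a configuration that is still affordable in hindsight. Caching has small exposure for two reasons. Each cache accounts for only its own share of the bill, and a cache that has been expensive for long ceases to be affordable. Our results are as follows.

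- We give a necessary and sufficient condition for earning a fraction $\alpha$ of $\mathbb P_2$ together with a fraction $\beta$ of the per-slot benchmark. One optimistic policy attains every feasible pair with no budget violation (Theorems 1 and 2).
- We evaluate the exposure (Theorem 3). The best $\alpha$ is $\sqrt{\rho/(2-\rho)}$ over all networks, and $1/(1+\ln(1/\rho))$ for one cache. Over all networks, the trade-off curve is $\alpha^2=2\rho\beta(1-\beta)+\rho^2\beta^2$.
- We show that the multiplicative loss can be confined to the mispredicted requests (Corollary 1).
- We determine, up to a constant factor, how the worst-case fraction improves when an additive loss $\varepsilon T$ is tolerated (Theorem 4).

We borrow several tools. The first policy is proximal optimistic Follow-the-Regularized-Leader (FTRL) [15], [1], run on shrinking sets; such sets are also used in [16]. The lower bounds use growing rewards with an adversarial stopping time, as in [9], [13], [17]. Theorem 4 adapts threat-based trading [17] and response-based approachability [18]. The exposure characterization and the laws derived from it are the new part.

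## II. System Model and Problem Statement

### A. Model Preliminaries

**Network.** We use the model of [1]. There are $N$ unit-size files, $I$ user locations and $J$ caches. Cache $j$ has integer capacity $1\le C_j<N$, and $C=\max_jC_j$. We set $\ell_{ij}=1$ if location $i$ reaches cache $j$, and $\ell_{ij}=0$ otherwise. Each location reaches at most $\Delta$ caches, and a root server delivers whatever they do not. The coded configurations form the set

$$\mathcal Y=\Big\{y\in[0,1]^{N\times J}:\ \sum_n y_{nj}\le C_j\ \text{ for all } j\Big\},$$

whose squared Euclidean diameter is at most $2JC$. A subscript $1{:}t$ denotes a sum over the first $t$ slots.

**Requests and predictions.** In each slot $t\le T$ there is one request $q_t$ from the set $\mathcal Q$ of file-location pairs. A prediction $\tilde q_t\in\mathcal Q$ is available beforehand. Both sequences are arbitrary. We write $E$ for the number of slots with $\tilde q_t\ne q_t$.

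**Utility.** Serving file $n$ to location $i$ from cache $j$ has a known weight $w_{nij}\in[0,1]$. Routing is specified separately for each possible request, so we may take it to be optimal. For $q=(n,i)$ this gives

$$f^q(y)=\max\Big\{\sum_jw_{nij}z_j:\ 0\le z_j\le\ell_{ij}y_{nj},\ \sum_jz_j\le1\Big\}.$$

Put $f_t=f^{q_t}$ and $\tilde f_t=f^{\tilde q_t}$. These functions are concave, piecewise linear and nondecreasing. They take values in $[0,1]$ and vanish at $0$. Hence

$$f^q(\theta y)\ge\theta f^q(y),\qquad \theta\in[0,1].\tag{1}$$

Truncating an optimal routing shows that $f^q(y')-f^q(y)\le\sqrt\Delta\,\|(y'-y)^+\|$. Applying this to $f_t$, and to $\tilde f_t$ with $y,y'$ exchanged, shows that $f_t-\tilde f_t$ is $\sqrt{h_t}$-Lipschitz, where

$$h_t=2\Delta\cdot\mathbf 1\{\tilde q_t\neq q_t\}.$$

**Prices.** Unit storage prices lie between zero and a known maximum, which we scale to $1$. The price vector $s_t\in[0,1]^J$ is otherwise arbitrary. Let $v_j(y)=\sum_ny_{nj}/C_j$ be the occupancy of cache $j$. Define

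$$\pi_j=\frac{C_j}{\sum_kC_k},\qquad \langle s,v\rangle=\sum_j\pi_js_jv_j .$$

The rent in slot $t$, as a fraction of the largest possible rent, is

$$a_t(y)=\langle s_t,v(y)\rangle\in[0,1].$$

The total budget is $\rho T$, where $\rho\in(0,1)$ and $T$ are known. The policy sees $s_t$ and $\tilde q_t$, leases $y_t\in\mathcal Y$, and then sees $q_t$. Its utility is $U=\sum_tf_t(y_t)$. As in [1], fetching files is not charged.

### B. Problem Statement

**Benchmarks.** Define two nonincreasing sequences of polytopes:

$$\mathcal A_t=\{y\in\mathcal Y: a_{1:t}(y)\le\rho T\},\qquad \mathcal B_t=\{y\in\mathcal Y: a_\tau(y)\le\rho\ \text{ for all }\tau\le t\}.$$

The value of $\mathbb P_2$ and the value of the per-slot benchmark are, respectively,

$$U^{\rm tot}=\max_{y\in\mathcal A_T}f_{1:T}(y),\qquad U^{\rm slot}=\max_{y\in\mathcal B_T}f_{1:T}(y).$$

Since $\rho\mathcal Y\subseteq\mathcal B_T\subseteq\mathcal A_T$, inequality (1) gives $\rho U^{\rm tot}\le U^{\rm slot}\le U^{\rm tot}$.

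**Objective.** Fix $\rho$ and the capacities. We call $(\alpha,\beta)\in[0,1]^2$ *attainable* if every network with these capacities has a possibly randomized policy such that

$$\mathbb E\sum_ta_t(y_t)\le\rho T+o(T),\qquad \mathbb E\,U\ge\max\{\alpha U^{\rm tot},\beta U^{\rm slot}\}-o(T),$$

uniformly over input sequences fixed in advance. Our converse applies to this permissive definition. Our policies are deterministic and meet the budget without any violation.

## III. Optimistic Caching under a Total Budget

A *schedule of duration $u$* consists of finitely many phases $k=1,\dots,K$. Phase $k$ has a length $d_k>0$, prices $s^k\in[0,1]^J$ and occupancies $v^k\in[0,1]^J$. The lengths sum to $u$, and each occupancy must be affordable at the prices accumulated so far:

$$\Big\langle\sum_{i\le k}d_is^i,\ v^k\Big\rangle\le\rho,\qquad k=1,\dots,K.\tag{2}$$

The *value* of the schedule is $\sum_kd_k\langle s^k,v^k\rangle$. The *exposure* $\Lambda(u)$ is the supremum of this value over schedules of duration $u$, with $\Lambda(0)=0$. It is nondecreasing in $u$.

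Let $e_t=\max_{y\in\mathcal A_t}a_t(y)$. For every set $\mathcal T$ of slots,

$$\sum_{t\in\mathcal T}e_t\le T\,\Lambda(|\mathcal T|/T).\tag{3}$$

To see this, turn each slot of $\mathcal T$ into a phase of length $1/T$, with the occupancy of a maximizer defining $e_t$. Omitting the other slots only lowers the accumulated prices, so (2) holds.

The policy takes a target pair $(\alpha,\beta)$ and works in the sets

$$\mathcal K_t=\operatorname{conv}(\alpha\mathcal A_t\cup\beta\mathcal B_t).$$

It uses regularizers $r_t(y)=\frac{\sigma_t}2\|y-y_t\|^2$ with $\sigma_{1:t}=\sqrt{h_{1:t}/(JC)}$, and the update

$$y_t\in\arg\max_{y\in\mathcal K_t}\big\{f_{1:t-1}(y)+\tilde f_t(y)-r_{1:t-1}(y)\big\}.\tag{4}$$

This is a convex quadratic program with auxiliary variables. When $\beta\le\alpha$, the set $\mathcal K_t$ is simply $\alpha\mathcal A_t$.

> **Algorithm OTC: Optimistic Total-budget Caching**
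>
> **Input:** $\rho$, $T$, $(\alpha,\beta)$. For $t=1,\dots,T$:
> 1. Receive $s_t$ and $\tilde q_t$, and form $\mathcal K_t$.
> 2. Lease the configuration $y_t$ given by (4).
> 3. Serve $q_t$, and compute $h_t$ and $r_t$.

**Theorem 1.** *Suppose that $(\alpha,\beta)\in[0,1]^2$ satisfies*

$$\alpha\Lambda(u)+\beta\rho(1-u)\le\rho\qquad\text{for all }u\in[0,1].\tag{5}$$

*Then, on every input, OTC spends at most $\rho T$ and earns*

$$U\ge\max\{\alpha U^{\rm tot},\beta U^{\rm slot}\}-\sqrt{8\Delta JCE}.$$

*Proof.* The rent is linear, so $a_t(y_t)\le\max\{\alpha e_t,\beta\rho\}$. Let $\mathcal T=\{t:\alpha e_t>\beta\rho\}$ and $u=|\mathcal T|/T$. By (3) and (5),

$$\sum_ta_t(y_t)\le T\big[\alpha\Lambda(u)+\beta\rho(1-u)\big]\le\rho T.$$

For the utility, put $F_t=f_{1:t}-r_{1:t}$ and $M_t=\max_{\mathcal K_t}F_t$, with $F_0=0$ and $M_0=0$. The regularizer $r_t$ is nonnegative and vanishes at $y_t$. Hence $y_t$ also maximizes $F_t-(f_t-\tilde f_t)$ over $\mathcal K_t$. That function is $\sigma_{1:t}$-strongly concave, so for $y\in\mathcal K_t$,

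$$F_t(y)-F_t(y_t)\le\sqrt{h_t}\,\|y-y_t\|-\frac{\sigma_{1:t}}2\|y-y_t\|^2\le\frac{h_t}{2\sigma_{1:t}}.$$

The last term is read as zero when $h_t=0$. Since the sets $\mathcal K_t$ shrink,

$$F_t(y_t)=F_{t-1}(y_t)+f_t(y_t)\le M_{t-1}+f_t(y_t).$$

Summing these inequalities and using $\sum_th_t/\sqrt{h_{1:t}}\le2\sqrt{h_{1:T}}$ gives

$$M_T\le U+\sqrt{JC\,h_{1:T}}.$$

The diameter bound gives $r_{1:T}(y)\le\sqrt{JC\,h_{1:T}}$ on $\mathcal Y$. Thus every $y\in\mathcal K_T$ satisfies

$$f_{1:T}(y)\le U+2\sqrt{JC\,h_{1:T}}=U+\sqrt{8\Delta JCE}.$$

Apply this to the points of $\alpha\mathcal A_T$ and $\beta\mathcal B_T$, and use (1). ∎

**Discussion.** The additive term depends on neither $N$ nor $T$. The utility argument applies to every prefix of the horizon. It therefore also covers the benchmark of [9], [12], which may stop when its budget runs out.

Predictions can reduce the multiplicative loss too, because leasing one predicted file is cheap. Let

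$$\delta=\max\Big\{\frac1{\rho\sum_jC_j},\ \frac1{\min_jC_j}\Big\}.$$

This is small when each cache holds many files and the per-slot budget pays for many files.

**Corollary 1.** *Suppose that $\delta\le1$ and $(\alpha,0)$ satisfies (5). There is a policy that spends at most $\rho T$ and ensures, for every $y\in\mathcal A_T$,*

$$U\ge\sum_{t:\,\tilde q_t=q_t}f_t(y)+(1-\delta)\alpha\sum_{t:\,\tilde q_t\ne q_t}f_t(y)-\sqrt{8\Delta JCE}.$$

*Proof.* Run OTC on the utilities $f_t\mathbf 1\{\tilde q_t\ne q_t\}$, with predicted utility zero. The same $h_t$ remains valid, so the proof of Theorem 1 applies. Multiply each output by $1-\delta$. Then store the predicted file in full at the highest-weight cache reachable from the predicted location, if there is one.

The file fits because $\delta C_j\ge1$. It costs at most $1/\sum_jC_j\le\delta\rho$ per slot, so the budget is met. A correctly predicted request receives its largest possible utility. On the other requests, (1) and monotonicity preserve a fraction $1-\delta$ of OTC's utility. ∎

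## IV. Optimality of the Policy

OTC budgets for every configuration that might still become the benchmark. We now show that every policy must do so.

**Theorem 2.** *For any capacities and any $\rho$, a pair $(\alpha,\beta)$ is attainable if and only if it satisfies (5).*

*Proof.* Sufficiency follows from Theorem 1. For necessity, consider the network in which location $j$ reaches only cache $j$, an extra location $0$ reaches no cache, and all weights equal $1$. The prediction is always the request $(1,0)$.

Fix $u$ and a schedule of duration $u$ with $K$ phases. Append a phase $K+1$ of length $d_{K+1}=1-u$, with all prices $1$ and all occupancies $\rho$. Fix $\gamma\in(0,1)$ and set $\mu_k=\gamma^{K+2-k}$.

Phase $k$ lasts $\lfloor d_kT\rfloor$ slots and has prices $s^k$. In each of its slots, independently, the request is $(n,j)$ with probability $\mu_k\pi_js_j^k/C_j$, for every cache $j$ and every $n\le C_j$. With the remaining probability it is $(1,0)$. Consequently,

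$$\mathbb E f_t(y)\le\mu_k\,a_t(y)\qquad\text{for all }y\in\mathcal Y.\tag{6}$$

Equality holds for the configuration $y^k$ defined by $y^k_{nj}=v_j^k\mathbf 1\{n\le C_j\}$.

Let $\mathcal I_k$ be the random input that runs phases $1,\dots,k$ and then has zero prices and only requests $(1,0)$. Let $m_kT$ be the policy's expected rent in phase $k$ of $\mathcal I_{K+1}$. The inputs $\mathcal I_k$ and $\mathcal I_{K+1}$ have the same law through phase $k$, and each request is independent of the decision preceding it. By (6), the expected utility on $\mathcal I_k$ is at most

$$T\sum_{i\le k}\mu_im_i\le T\mu_k(m_k+\gamma),$$

where we used $\sum_im_i\le1$.

For $k\le K$, condition (2) shows that $y^k\in\mathcal A_T$ on input $\mathcal I_k$. In phase $k$ alone, $y^k$ earns $T\mu_kd_k\langle s^k,v^k\rangle-O(1)$ in expectation. Attainability therefore requires

$$m_k\ge\alpha\,d_k\langle s^k,v^k\rangle-\gamma-o(1).$$

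The configuration $y^{K+1}$ costs at most $\rho$ in any slot, so it belongs to $\mathcal B_T$. The same argument gives

$$m_{K+1}\ge\beta\rho(1-u)-\gamma-o(1).$$

The budget on $\mathcal I_{K+1}$ requires $\sum_km_k\le\rho+o(1)$. Add the lower bounds, let $T\to\infty$, and then let $\gamma\to0$. Taking the supremum over schedules yields (5). ∎

**Discussion.** Setting $\beta=0$, the optimal fraction of $\mathbb P_2$ is exactly

$$\alpha^\star=\rho/\Lambda(1).$$

The converse uses only cache-hit utilities. Its predictor errs with probability at most $\gamma$ per slot, and all utility comes from mispredicted requests. Hence, at any positive error rate, the coefficient of the mispredicted utility in Corollary 1 cannot exceed $\alpha^\star$.

## V. The Square-Root Law

It remains to evaluate the exposure. Define

$$\bar\Lambda(u)=\begin{cases}u,&u\le\rho,\\ \sqrt{2\rho u-\rho^2},&u\ge\rho.\end{cases}$$

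**Theorem 3.** *The exposure satisfies the following bounds.*

*(i) For any capacities, $\Lambda(u)\le\bar\Lambda(u)$, with equality when $u\le\rho$.*

*(ii) For equal capacities, $\Lambda(u)\ge\bar\Lambda(u)-u/J$.*

*(iii) For equal capacities and $\nu=u/(\rho J^2)\ge1$,*

$$\rho J(1+\ln\nu)\le\Lambda(u)\le\rho J\Big(1+\ln\Big(\nu+\frac{1-J^{-2}}2\Big)\Big).$$

*Proof. Upper bounds.* Clearly $\Lambda(u)\le u$. When $u\le\rho$, one phase with all prices and occupancies equal to $1$ attains this value.

Suppose that $u\ge\rho$. View a schedule as step functions $s(t),v(t)$ on $[0,u]$, and put $S(t)=\int_0^ts(\tau)\,d\tau$. Then $S_j(t)\le t$, and (2) gives $\langle S(t),v(t)\rangle\le\rho$. For any $H>0$, the value of the schedule equals

$$\frac1H\int_0^u\sum_j\pi_js_jv_jS_j\,dt+\sum_j\pi_j\int_0^us_jv_j\Big(1-\frac{S_j}H\Big)dt.$$

The first integrand is at most $\min\{t,\rho\}$. In the second term, discard the times with $S_j>H$, use $v_j\le\min\{1,\rho/(\pi_jS_j)\}$, and substitute $x=S_j(t)$. We obtain

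$$\Lambda(u)\le\frac{\rho u-\rho^2/2}{H}+\sum_j\pi_j\int_0^H\min\Big\{1,\frac\rho{\pi_jx}\Big\}\Big(1-\frac xH\Big)dx.\tag{7}$$

Each integral is at most $H/2$. Choosing $H=\bar\Lambda(u)$ proves (i).

For equal capacities put $b=\rho J$. When $H\ge b$, each integral in (7) equals $b\ln(H/b)+b^2/(2H)$. Choose

$$H=b\Big(\nu+\frac{1-J^{-2}}2\Big)\ge b.$$

Then $bH=\rho u-\rho^2/2+b^2/2$, so (7) becomes $b+b\ln(H/b)$. This is the upper bound in (iii).

*Lower bound in (ii).* The function $\bar\Lambda$ is concave, and $\bar\Lambda'=\min\{1,\rho/\bar\Lambda\}$. Divide $[0,u]$ into rounds of equal length $\eta$, and each round into $J$ equal phases. In round $r$, let $k_r=\lfloor J\bar\Lambda'(r\eta)\rfloor$. In its $i$th phase, give price $1$ and occupancy $1$ to the $k_r$ cyclically consecutive caches starting at $i$. Set all other prices and occupancies to zero.

During round $r$, the accumulated price of every cache rises by

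$$\eta k_r/J\le\bar\Lambda(r\eta)-\bar\Lambda((r-1)\eta).$$

It therefore stays at most $\bar\Lambda(r\eta)$ throughout that round. Condition (2) follows from $(k_r/J)\bar\Lambda(r\eta)\le\rho$. The value of the schedule is

$$\sum_r\frac{\eta k_r}J\ge\sum_r\eta\,\bar\Lambda'(r\eta)-\frac uJ,$$

and the right side tends to $\bar\Lambda(u)-u/J$ as $\eta\to0$.

*Lower bound in (iii).* Give the caches price $1$ one after another, each for time $u/J$, with all other prices and occupancies zero. Divide each turn into short phases. In a phase that ends at accumulated price $x$, give the priced cache occupancy $\min\{1,b/x\}$. This satisfies (2). As the phases shrink, the total value tends to

$$\int_0^{u/J}\min\{1,b/x\}\,dx=b(1+\ln\nu).\qquad∎$$

**Corollary 2.** *Let $\bar\beta=\max\{\beta,1/(2-\rho)\}$. A pair $(\alpha,\beta)$ is attainable for every number of caches and all capacities if and only if*

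$$\alpha^2\le2\rho\bar\beta(1-\bar\beta)+\rho^2\bar\beta^2.\tag{8}$$

*In particular, the largest fraction of $\mathbb P_2$ attainable on every network is*

$$\sqrt{\frac{\rho}{2-\rho}}.$$

*For a single cache, the largest attainable fraction is $1/(1+\ln(1/\rho))$.*

*Proof.* By Theorem 2 and parts (i) and (ii) of Theorem 3, the required condition is (5) with $\bar\Lambda$ in place of $\Lambda$. This condition is linear in $u$ on $[0,\rho]$ and holds at $u=0$, so only $u\in[\rho,1]$ matters. Substituting $z=\bar\Lambda(u)$ turns it into

$$\alpha\le\frac{\rho(1-\beta)+\beta\rho^2/2}{z}+\frac{\beta z}2\qquad\text{for all }z\in\big[\rho,\sqrt{2\rho-\rho^2}\,\big].$$

For $\beta\ge1/(2-\rho)$, the right side is minimized at $z^2=\rho^2+2\rho(1-\beta)/\beta$, which lies in the allowed range. This gives (8). For smaller $\beta$, the minimum is at the right endpoint and equals $\sqrt{\rho/(2-\rho)}$, again in agreement with (8). For $J=1$, the bounds in (iii) coincide and give $\Lambda(1)=\rho(1+\ln(1/\rho))$. ∎

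**Discussion.** Taking $\beta=1$ and $u=\rho$ in (5) gives $\alpha\le\rho$, whatever the capacities. Thus any policy with sublinear per-slot regret and sublinear violation, which is the goal of [1], has worst-case fraction exactly $\rho$ against $\mathbb P_2$. A small concession changes this. For $\kappa\le(1-\rho)/(2-\rho)$, giving up a fraction $\kappa$ of the per-slot benchmark secures more than $\sqrt{2\rho\kappa(1-\kappa)}$ of $\mathbb P_2$.

Theorem 3 also describes the effect of network size. For $J$ equal caches, $\alpha^\star$ is asymptotic to $\sqrt{\rho/(2-\rho)}$ as $\rho J^2\to\infty$. For fixed $J$ and $\rho\to0$,

$$\frac1{\alpha^\star}=J\Big(1+\ln\frac1{\rho J^2}\Big)+o(1).$$

The logarithmic law gives way to the square-root law at about $\rho^{-1/2}$ caches.

## VI. Caching with an Additive Tolerance

The inputs in Theorem 2 begin with very little cacheable demand, and they need a long horizon. An operator may be willing to ignore utility below $\varepsilon T$. The next result quantifies the resulting gain.

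**Theorem 4.** *Let $\varepsilon\in(0,1]$.*

*(a) Let $\Gamma\ge\Lambda(1)/\rho$; the choice $\Gamma=\sqrt{(2-\rho)/\rho}$ is always valid. Define $\alpha$ by*

$$1/\alpha=\max\big\{1,\ \Gamma\big(1-(\varepsilon/e)^{1/\Gamma}\big)\big\}.$$

*There is a deterministic policy, using no predictions, that spends at most $\rho T$ and earns*

$$U\ge\alpha(U^{\rm tot}-\varepsilon T)-\big(2\sqrt{IJC}+5/\rho\big)\sqrt T.$$

*(b) Suppose that the capacities are equal. Let $K$ divide $J$, with $K\le\rho^{-1/2}$ and $K\varepsilon<1$. On the network of Theorem 2, any policy that guarantees expected rent at most $\rho T+o(T)$ and $\mathbb E\,U\ge\alpha(U^{\rm tot}-\varepsilon T)-o(T)$, for a constant $\alpha>0$, has*

$$1/\alpha\ge K\big(1-(K\varepsilon)^{1/K}\big).$$

*Proof of (a).* We first construct a rule that sees each utility in advance, and then remove that assumption.

*Step 1: an informed rule.* Identify requests with unit vectors, and extend $f^q$ linearly to distributions $q$ on $\mathcal Q$. Suppose that a distribution $\hat q_t$ is revealed before decision $t$, and put $\hat f_t=f^{\hat q_t}$. For $\theta>0$ define

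$$D_t(\theta)=\max_{y\in\mathcal A_t}\{\hat f_t(y)-\theta a_t(y)\}\in[0,1].$$

This is a parametric linear program, so it has a piecewise constant maximizer $y_t(\theta)$. The rent $c_t(\theta)=a_t(y_t(\theta))$ is nonincreasing in $\theta$ and equals $-D_t'(\theta)$ except at finitely many points. Also, $c_t(\theta)\le\min\{e_t,1/\theta\}$.

Set $\lambda_0=\varepsilon/\rho$ and

$$\lambda_t=\inf\{\theta\ge\lambda_0:\ c_{1:t}(\theta)\le\rho T\}.$$

These thresholds are nondecreasing and at most $1/\rho$. The informed rule chooses

$$\hat y_t=\alpha\int_{\lambda_t}^\infty y_t(\theta)\frac{\lambda_t}{\theta^2}\,d\theta\in\mathcal Y.$$

For $\theta>\lambda_0$, put $Z(\theta)=\sum_tc_t(\theta)\mathbf 1\{\lambda_t<\theta\}$. The slots counted form an initial segment of the horizon, so

$$Z(\theta)\le\min\{\rho T,\ T/\theta\}.\tag{9}$$

If $\theta<\lambda_T$ is not itself a threshold, the first omitted slot takes $c_{1:t}(\theta)$ above $\rho T$. Hence

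$$Z(\theta)\ge\rho T-1\qquad\text{for almost all }\theta\in(\lambda_0,\lambda_T).\tag{10}$$

By concavity and (1),

$$\hat f_t(\hat y_t)\ge\alpha\lambda_t\int_{\lambda_t}^\infty\frac{D_t(\theta)-\theta D_t'(\theta)}{\theta^2}\,d\theta=\alpha D_t(\lambda_t).$$

For every $y\in\mathcal A_T$, inequality (10) gives

$$\begin{aligned}\sum_tD_t(\lambda_t)&=\sum_tD_t(\lambda_T)+\int_{\lambda_0}^{\lambda_T}Z(\theta)\,d\theta\\&\ge\hat f_{1:T}(y)-\lambda_T\rho T+(\lambda_T-\lambda_0)(\rho T-1).\end{aligned}$$

Therefore

$$\sum_t\hat f_t(\hat y_t)\ge\alpha\big(\hat f_{1:T}(y)-\varepsilon T-1/\rho\big).\tag{11}$$

To bound the rent, put $L=1+\ln(1/\varepsilon)$ and $\kappa=e^{-L/\Gamma}$. Use

$$\frac{\lambda_t}{\theta^2}\le\frac\kappa\theta+\Big(\frac{\lambda_t}{\theta^2}-\frac\kappa\theta\Big)^+.$$

The positive part integrates over $[\lambda_t,\infty)$ to $1-\kappa+\kappa\ln\kappa$. By (9), $\int_{\lambda_0}^\infty Z(\theta)\,d\theta/\theta\le\rho TL$. By (3), $e_{1:T}\le\Gamma\rho T$. Thus

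$$\sum_ta_t(\hat y_t)\le\alpha\rho T\big[\kappa L+\Gamma(1-\kappa+\kappa\ln\kappa)\big]=\alpha\rho T\,\Gamma(1-\kappa)\le\rho T.\tag{12}$$

*Step 2: removing the advance information.* Following the method of [18], we feed the informed rule fictitious requests. Define the vector

$$\psi_t(y,q)=\big(f^q(y),\,-a_t(y),\,-q\big),$$

and start with $\xi_0=0$. The function $\phi_t(y,q)=(\xi_{t-1}^+)^\top\psi_t(y,q)$ is continuous, concave in $y\in\mathcal Y$, and linear in the distribution $q$. It therefore has a saddle point $(\bar y_t,\hat q_t)$, with $y$ maximizing and $q$ minimizing.

Give $\hat q_t$ to the informed rule and obtain $\hat y_t$. After the real request arrives, set

$$\xi_t=\xi_{t-1}+\psi_t(\hat y_t,\hat q_t)-\psi_t(\bar y_t,q_t).$$

The saddle-point inequalities give

$$\phi_t(\hat y_t,\hat q_t)\le\phi_t(\bar y_t,\hat q_t)\le\phi_t(\bar y_t,q_t).$$

So the increment of $\xi_t$ has nonpositive inner product with $\xi_{t-1}^+$. Its squared norm is at most $4$. It follows that $\|\xi_t^+\|^2\le\|\xi_{t-1}^+\|^2+4$, and hence $\|\xi_T^+\|\le2\sqrt T$.

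The first two coordinates show that the sequence $\bar y_t$ earns at most $2\sqrt T$ less, and spends at most $2\sqrt T$ more, than the informed rule. Since $\sum_{q\in\mathcal Q}f^q(y)^2\le IJC$, the remaining coordinates give

$$f_{1:T}(y)-\hat f_{1:T}(y)\le2\sqrt{IJCT}\qquad\text{for all }y\in\mathcal Y.$$

The policy leases $y_t=\bar y_t\cdot\rho T/(\rho T+2\sqrt T)$. By (12), it spends at most $\rho T$. By (1), this scaling loses at most $2\sqrt T/\rho$ in utility. Combining these estimates with (11) proves (a).

*Proof of (b).* Split the caches into $K$ equal groups, and put $\gamma=(K\varepsilon)^{1/K}$. Phase $k$ lasts $\lfloor T/K\rfloor$ slots. During it, group $k$ has price $\rho K^2$ and all other prices are zero. With probability $\gamma^{K-k}$, the request is uniform over the pairs $(n,j)$ with $n\le C$ and $j$ in group $k$. Otherwise it is $(1,0)$. Define the predictions and the stopped inputs $\mathcal I_k$ as in Theorem 2.

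Let $p_k=\gamma^{K-k}/K$. Filling group $k$ is within budget and earns $p_kT-O(1)$ in expectation on $\mathcal I_k$. A policy with expected rent $m_k\rho T$ in phase $k$ earns at most $p_km_kT$ there. Its guarantee therefore requires

$$P_k:=\sum_{i\le k}p_im_i\ge\alpha(p_k-\varepsilon)-o(1).$$

Summation by parts gives

$$\begin{aligned}1+o(1)\ge\sum_km_k&=\frac{P_K}{p_K}+\sum_{k<K}P_k\Big(\frac1{p_k}-\frac1{p_{k+1}}\Big)\\&\ge\alpha\Big[1+(K-1)(1-\gamma)-\frac\varepsilon{p_1}\Big]-o(1).\end{aligned}$$

Since $\varepsilon/p_1=\gamma$, the bracket equals $K(1-\gamma)$. ∎

**Discussion.** With $\varepsilon=T^{-1/2}$, part (a) has additive loss $O(\sqrt T)$ and

$$\frac1\alpha\le\min\Big\{\sqrt{\frac{2-\rho}\rho},\ 1+\frac12\ln T\Big\}.$$

One policy thus improves on the ratio $1/\rho$ of [12] and retains the logarithmic order of [9], [10].

For $\varepsilon\le1/e$, take $K=\lfloor\min\{\rho^{-1/2},\ln(1/\varepsilon)\}\rfloor$ in part (b). Then $(K\varepsilon)^{1/K}\le e^{1/e-1}<0.54$. Over all networks, the optimal $1/\alpha$ is therefore

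$$\Theta\big(\min\{\rho^{-1/2},\ \ln(1/\varepsilon)\}\big).$$

When $1\ll\ln(1/\varepsilon)\ll\rho^{-1/2}$, taking $K=\lfloor\min\{\rho^{-1/2},\ln^2(1/\varepsilon)\}\rfloor$ sharpens this to $(1+o(1))\ln(1/\varepsilon)$.

## VII. Numerical Evaluation of the Guarantees

The table lists guaranteed fractions of $\mathbb P_2$. The entries are rounded values of the formulas above, not simulation results.

| Guarantee | $\rho=0.5$ | $\rho=0.1$ | $\rho=0.01$ | $\rho=0.001$ |
|---|---|---|---|---|
| Previous bound [12]; optimal for $\beta=1$ | 0.500 | 0.100 | 0.010 | 0.001 |
| OTC, any network, $\beta=0.9$ | 0.541 | 0.162 | 0.043 | 0.013 |
| OTC, any network, $\beta=1/(2-\rho)$ | 0.577 | 0.229 | 0.071 | 0.022 |
| OTC, one cache, $\beta=0$ | 0.591 | 0.303 | 0.178 | 0.126 |
| Theorem 4, any network, tolerance $\varepsilon=0.01$ | 0.601 | 0.317 | 0.216 | 0.190 |

The elastic experiments of [1] use three caches of size 50, prices in $[0,1]$, and a mean budget of 5 per slot. These parameters correspond to $\rho=1/30$. Theorem 3(iii) places the optimal fraction between $0.143$ and $0.152$, more than four times the previous guarantee.

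## VIII. Conclusions

Although the total-budget benchmark of elastic caching cannot be matched, the attainable fraction of it is determined exactly by the exposure. Over all networks this fraction is $\sqrt{\rho/(2-\rho)}$. Optimistic FTRL on shrinking sets attains it without overspending, along with every optimal compromise with the per-slot benchmark.

Two quantities remain open. For a finite number $J\ge2$ of caches, we have an exact variational formula and explicit bounds for the exposure, but no general closed form. With an additive tolerance, we do not know the exact constant when $\ln(1/\varepsilon)$ is comparable to $\rho^{-1/2}$.
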